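\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\let\epsilon\varepsilon
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\tO}[1]{\widetilde{\mathcal{O}}(#1)}
\newcommand{\Lmse}{L_{\mathrm{MSE}}}
\newcommand{\tLmse}{\widetilde L_{\mathrm{MSE}}}
\newcommand{\Lmis}{L_{\mathrm{mis}}}
\newcommand{\Lgini}{L_{\mathrm{Gini}}}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Deterministic Proof of the Nearly Optimal Bounds\\ for Decision Tree Splits in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ta and Vu (ESA 2026) proved that, for labels in $\{0,1,\ldots,M\}$, one pass and $\tO{M^2/\epsilon}$ space\footnote{Factors polylogarithmic in the stream length $m$, the domain size $N$, $M$, and $1/\epsilon$ are suppressed by $\tO{\cdot}$.} suffice to find a regression split whose mean squared loss is within $\epsilon$ of the best. Their proof combines reservoir sampling, three Count--Min range sketches, and an error analysis of a regularized variance estimator. We give a short proof that relies on no outside result. The algorithm keeps one histogram, halves a bin when it gets heavy, and returns the best split of the rounded data. It meets the same bounds on space, update time, and post-processing time. It is also deterministic, which answers a question of Ta and Vu up to polylogarithmic factors.

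The same histogram handles Gini impurity and misclassification in $\tO{1/\epsilon}$ space. We also derive the three matching lower bounds from a single exchange argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

A decision tree is grown by repeatedly cutting the data at a threshold on one feature. When the data fit in memory, the best threshold is found by sorting and sweeping~\cite{CART}. When they arrive as a stream, in arbitrary order, the threshold has to be chosen from a small summary.

Ta and Vu~\cite{TV} determined, up to polylogarithmic factors, how large this summary must be for a randomized one-pass algorithm with additive error $\epsilon$. This paper gives a simpler proof of their main theorem, the upper bound for regression, and then of the bounds that accompany it.

\paragraph{Related Work.}
Domingos and Hulten~\cite{DH} studied tree learning from i.i.d.\ streams. For worst-case streams, Pham, Ta, and Vu~\cite{PTV} gave a two-pass algorithm for regression splits. Ta and Vu~\cite{TV} reduced this to one pass, and theirs is the only earlier proof of the one-pass bound that we know. Histograms and quantile sketches are common practical tools for choosing splits~\cite{BT,XGB,MC}. Recently, P.-H.~Pham et al.~\cite{MIST} bounded the error in the Gini gain of a fixed threshold by the rank error of a sketch.

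Our histogram is a variant of a known data structure, the q-digest of Shrivastava et al.~\cite{SBAS}. Refining an interval once its counter passes a threshold appears in the work of Zhang et al.~\cite{ZSSDL}, Hershberger et al.~\cite{HSST}, and Mysore et al.~\cite{RAP}, and in the eager q-digest of Gupta, Singhal, and Wu~\cite{GSW}. From this line of work we also take the observation that a threshold cuts only logarithmically many intervals. We add a label sum to each interval and never merge intervals, since a standard harmonic-sum argument (compare~\cite{MM}) already bounds their number. Comparing two losses while holding the predictions fixed is the idea in the proof of~\cite[Lemma~5]{TV}, a lemma that goes back to~\cite{PTV}. There it is used to move the threshold, and here it is used to move the points. We prove everything that the upper bounds need.

\paragraph{Problem formulation.}
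Write $[N]=\{1,\ldots,N\}$. The input is an insertion-only stream of points $(x_1,y_1),\ldots,(x_m,y_m)$ with features $x_i\in[N]$. The length $m\ge1$ is not known in advance. A \emph{split} $j\in\{0,1,\ldots,N\}$ sends the points with $x_i\le j$ to the left and the others to the right. For a loss $L$, let $\OPT=\min_j L(j)$, and call $j$ \emph{$\epsilon$-optimal} if $L(j)\le\OPT+\epsilon$.

\paragraph{Regression.}
Here $y_i\in\{0,1,\ldots,M\}$. We assume $M\ge1$ and $N\ge2$, as otherwise every split is optimal. Predicting $a$ on the left and $b$ on the right gives the total squared error
\[
E(j,a,b):=\sum_{i:\,x_i\le j}(y_i-a)^2+\sum_{i:\,x_i>j}(y_i-b)^2 .
\]
The mean squared loss $\Lmse(j)$ is $E(j,a,b)/m$ with $a$ and $b$ the mean labels of the two sides. An empty side contributes $0$. For $n\ge1$ labels with sum $s$, completing the square gives
\begin{equation}\label{eq:square}
\sum (y_i-a)^2=\sum y_i^2-\frac{s^2}{n}+n\Bigl(a-\frac sn\Bigr)^2 .
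\end{equation}
So the mean is the best prediction, and
\begin{equation}\label{eq:min}
\Lmse(j)=\frac1m\min_{a,b\in[0,M]}E(j,a,b).
\end{equation}

\paragraph{Classification.}
Name the two classes $0$ and $1$, so that $M=1$. A nonempty side with $p$ ones and $q$ zeros contributes $\min\{p,q\}/m$ to the misclassification loss $\Lmis(j)$, and $2pq/(m(p+q))$ to the Gini loss $\Lgini(j)$. By~\eqref{eq:square}, its least squared error is $p-p^2/(p+q)=pq/(p+q)$. For predictions in $\{0,1\}$, the squared error counts mistakes. Hence
\begin{equation}\label{eq:class}
\Lgini(j)=2\Lmse(j),\qquad \Lmis(j)=\frac1m\min_{a,b\in\{0,1\}}E(j,a,b).
\end{equation}
The first identity is also how~\cite{TV} treats Gini impurity.

\paragraph{Motivation.}
The algorithm of~\cite{TV} estimates $n$, $s$, and $\sum y_i^2$ on each side with three separate Count--Min range sketches~\cite{CM}. These estimates need not be the moments of any set of labels in $[0,M]$. The denominator of $s^2/n$ is therefore regularized, and the resulting error is bounded case by case. A reservoir sample, with its own probabilistic analysis, supplies the splits to be tried.

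Both steps can be dropped if the summary is the \emph{exact} description of a nearby data set, one with the same labels and rounded features. By~\eqref{eq:min}, each point that changes sides alters the loss by at most $M^2/m$. The splits to be tried are just the rounded features.

\paragraph{Our results.}
Theorem~\ref{thm:main} is~\cite[Theorem~1]{TV} with the randomness removed. Its proof consists of two counting lemmas, in place of the Count--Min theorem and Lemmas~3--7 of~\cite{TV}. Theorem~\ref{thm:class} covers classification. Section~\ref{sec:lower}, which the upper bounds do not use, reproves the lower bounds of~\cite{TV}. Ta and Vu asked for the deterministic complexity of these problems. As Table~\ref{tab:bounds} shows, it equals the randomized complexity up to polylogarithmic factors. We have not tried to optimize those factors.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
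\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Objective} & \textbf{Algorithm} & \textbf{Space} & \textbf{Reference}\\ \hline
\multicolumn{4}{|l|}{\textit{Upper bounds}}\\ \hline
Regression & randomized & $\tO{M^2/\epsilon}$ & \cite{TV}\\ \hline
\rowcolor{gray!10} Regression & deterministic & $\tO{M^2/\epsilon}$ & Theorem~\ref{thm:main}\\ \hline
Gini; misclassification & randomized & $\tO{1/\epsilon}$ & \cite{TV}; \cite{PTV}\\ \hline
\rowcolor{gray!10} Gini; misclassification & deterministic & $\tO{1/\epsilon}$ & Theorem~\ref{thm:class}\\ \hline
\multicolumn{4}{|l|}{\textit{Lower bounds}}\\ \hline
Regression & randomized & $\Omega(M^2/\epsilon)$ & \cite{TV}, reproved in Theorem~\ref{thm:lb}\\ \hline
Gini; misclassification & randomized & $\Omega(1/\epsilon)$ & \cite{TV}, reproved in Theorem~\ref{thm:lb-class}\\ \hline
\end{tabular}
\caption{Space needed to find an $\epsilon$-optimal split in one pass.}
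\label{tab:bounds}
\end{table}

\section{Algorithms}\label{sec:alg}

\subsection{Deterministic one-pass approximation for regression}

We sort the points into bins as they arrive, and round each feature to the first feature that its bin received. One lemma shows that there are few bins. The other shows that rounding moves few points across any split.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, there is a deterministic one-pass algorithm that, given any insertion-only stream with labels in $\{0,1,\ldots,M\}$, returns a split $\widehat j$ with $\Lmse(\widehat j)\le\OPT+\epsilon$. Its space and post-processing time are $\tO{M^2/\epsilon}$, and its worst-case update time is $\tO{1}$. It does not need to know $m$.
\end{theorem}

Set
\[
h:=\lceil\log_2N\rceil,\qquad k:=\lceil 2hM^2/\epsilon\rceil .
\]
A \emph{bin} is an interval $I\subseteq[N]$ stored with three numbers: the number $n_I$ of points put into it, the sum $s_I$ of their labels, and the feature $r_I$ of the first of them. Its \emph{halves} are the intervals formed by its first $\lceil|I|/2\rceil$ and last $\lfloor|I|/2\rfloor$ elements. A bin is either open or closed, and the open bins always partition $[N]$.

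If point $i$ is put into bin $I$, let $\widetilde x_i:=r_I$. The \emph{rounded data} are the points $(\widetilde x_i,y_i)$. We write $\widetilde E$ and $\tLmse$ for their squared error and loss.

\begin{tcolorbox}[title=Algorithm for finding a regression split,fonttitle=\bfseries]
\begin{enumerate}
\item Start with a single bin $[N]$, open and empty.
\item When $(x_t,y_t)$ arrives, put it into the open bin $I$ that contains $x_t$. If now $n_I\ge t/k$ and $|I|>1$, close $I$ and open its two halves as empty bins. A closed bin keeps its three numbers and receives no more points.
\item After the stream, return a split $\widehat j$ that minimizes $\tLmse$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:size}
The algorithm creates at most $1+2k(1+\ln m)$ bins.
\end{lemma}

\begin{proof}
Give the $i$th point weight $1/i$. The total weight is at most $1+\ln m$. A bin closed at time $t$ holds at least $t/k$ points, each of weight at least $1/t$, so it holds weight at least $1/k$. Each point is put into just one bin, so at most $k(1+\ln m)$ bins are closed. Each closing creates two bins.
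\end{proof}

\begin{lemma}\label{lem:error}
For every split $j$ and all $a,b\in[0,M]$, we have $|\widetilde E(j,a,b)-E(j,a,b)|\le\epsilon m/2$.
\end{lemma}

\begin{proof}
Say that point $i$ \emph{crosses} if exactly one of $x_i$ and $\widetilde x_i$ is at most $j$. Its bin must then contain both $j$ and $j+1$. The bins that contain both form a chain starting at $[N]$, each a half of the one before (Figure~\ref{fig:bins}). Since $h$ halvings leave a single element, there are at most $h$ such bins.

Let $I$ be one of them, and suppose it holds a crossing point. Its first point is not moved, so $n_I\ge2$ and at most $n_I-1$ of its points cross. Let $t$ be the arrival time of its next-to-last point. The bin stayed open at that time although $|I|>1$, so $n_I-1<t/k\le m/k$.

Thus at most $hm/k$ points cross. Every other point has the same squared error in $E$ and in $\widetilde E$, and all squared errors lie in $[0,M^2]$. The two sums therefore differ by at most $M^2hm/k\le\epsilon m/2$.
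\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.68cm,y=0.65cm,font=\small]
\foreach \lo/\hi/\lev in {1/16/0,1/8/1,5/8/2}{
  \draw[fill=gray!25] ({\lo-0.95},{-\lev}) rectangle ({\hi-0.05},{0.75-\lev});
  \node[anchor=west] at ({\lo-0.95},{0.375-\lev}) {$[\lo,\hi]$};}
\foreach \lo/\hi/\lev in {9/16/1,1/4/2,9/12/2,13/16/2,5/6/3,7/8/3}{
  \draw ({\lo-0.95},{-\lev}) rectangle ({\hi-0.05},{0.75-\lev});
  \node[anchor=west] at ({\lo-0.95},{0.375-\lev}) {$[\lo,\hi]$};}
\draw[dashed,thick] (6,-3.3) -- (6,1.1) node[above] {$j=6$};
\end{tikzpicture}
\caption{A possible set of bins for $N=16$, with each closed bin drawn above its halves. Only points held by the shaded bins can cross the split $j=6$.}
\label{fig:bins}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Minimizing over $a$ and $b$ in Lemma~\ref{lem:error} and using~\eqref{eq:min} gives $|\tLmse(j)-\Lmse(j)|\le\epsilon/2$ for every $j$. For an optimal split $j^\star$, it follows that
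\[
\Lmse(\widehat j)\le\tLmse(\widehat j)+\frac\epsilon2\le\tLmse(j^\star)+\frac\epsilon2\le\OPT+\epsilon .
\]

By Lemma~\ref{lem:size}, there are $B=\bigO{(M^2/\epsilon)\log N\log(2m)}$ bins. We store them as a binary tree in which the children of a closed bin are its halves. This takes $\bigO{B}$ words of $\bigO{\log(mNM/\epsilon)}$ bits. An update walks from the root to a leaf in $\bigO{h}$ word operations.

Step~3 is the usual sweep. Let $n_{\le j}$ and $s_{\le j}$ be the sums of $n_I$ and $s_I$ over the nonempty bins, open or closed, with $r_I\le j$. Define $n_{>j}$ and $s_{>j}$ likewise. These are the exact counts and label sums of the two sides of the rounded data. By~\eqref{eq:square}, with $0/0$ read as $0$,
\[
m\tLmse(j)=\sum_{i=1}^m y_i^2-\biggl(\frac{s_{\le j}^2}{n_{\le j}}+\frac{s_{>j}^2}{n_{>j}}\biggr).
\]
The first sum does not depend on $j$, so we maximize the expression in parentheses. It changes only at the values $r_I$, so it suffices to try these values and $j=0$. Sorting the bins by $r_I$ and taking prefix sums does this in $\bigO{B\log B}$ word operations.
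\end{proof}

\subsection{Deterministic one-pass approximation for classification}

\begin{theorem}\label{thm:class}
For every $\epsilon\in(0,1)$ and each of the losses $\Lgini$ and $\Lmis$, a deterministic one-pass algorithm finds an $\epsilon$-optimal split with $\tO{1/\epsilon}$ space and post-processing time and $\tO{1}$ update time.
\end{theorem}

\begin{proof}
For $\Lgini$, use~\eqref{eq:class} and apply Theorem~\ref{thm:main} with $M=1$ and error $\epsilon/2$.

For $\Lmis$, build the bins with $M=1$, and let the sweep minimize the number of mistakes on the rounded data,
\[
m\widetilde L_{\mathrm{mis}}(j)=\min\{s_{\le j},\,n_{\le j}-s_{\le j}\}+\min\{s_{>j},\,n_{>j}-s_{>j}\}.
\]
Minimizing over $a,b\in\{0,1\}$ in Lemma~\ref{lem:error} gives $|\widetilde L_{\mathrm{mis}}(j)-\Lmis(j)|\le\epsilon/2$ for every $j$. As before, the minimizer is $\epsilon$-optimal.
\end{proof}

\section{Lower bounds}\label{sec:lower}

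We use the reduction of Ta and Vu~\cite{TV}, in which Bob surrounds one of Alice's feature values with two heavy blocks. Only the multiplicities and the analysis differ. By holding the two predictions fixed, we avoid computing any mean or loss exactly, and one argument serves all three objectives. We need the following standard result.

\begin{lemma}[\textsc{Index}~\cite{Ablayev,KNR}]\label{lem:index}
Suppose that Alice, who knows $z\in\{0,1\}^n$, sends one message to Bob, who knows $i\in[n]$. If for all $z$ and $i$ Bob finds $z_i$ with probability at least $2/3$, then the message has $\Omega(n)$ bits in the worst case, even with shared randomness.
\end{lemma}

\subsection{Lower bound for regression}

\begin{theorem}[Ta and Vu~\cite{TV}]\label{thm:lb}
Let $0<\epsilon\le M^2/120$. A one-pass algorithm that finds an $\epsilon$-optimal split for $\Lmse$ with probability at least $2/3$ needs $\Omega(M^2/\epsilon)$ bits, even for labels in $\{0,M\}$ and $N,m=\Theta(M^2/\epsilon)$.
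\end{theorem}

\begin{proof}
Let $n:=\lfloor M^2/(120\epsilon)\rfloor$ and $N:=2n+1$. Alice runs the algorithm on the points $(2u,Mz_u)$, $u\in[n]$, and sends its state to Bob. He continues with $18n$ copies of $(2i-1,0)$ and $18n$ copies of $(2i+1,M)$, so $m=37n$. We show that the only $\epsilon$-optimal split is $2i-z_i$. Bob can then read $z_i$ from the output, and Lemma~\ref{lem:index} gives the bound.

Divide all labels and predictions by $M$. Let $E^\star$ be the least value of $E$ after this scaling. The predictions $0$ and $1$ at split $2i$ are exact on Bob's points, so $E^\star\le n$. Let $j$ be $\epsilon$-optimal, and let $a,b$ be its best predictions. Since $\epsilon m/M^2\le37/120<1/3$,
\begin{equation}\label{eq:near}
E(j,a,b)<E^\star+\tfrac13\le2n .
\end{equation}
Each of Bob's blocks has $18n$ points, so the prediction for each block is within $1/3$ of its label. The two blocks thus receive different predictions. This forces $j\in\{2i-1,2i\}$, $a\le1/3$, and $b\ge2/3$.

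With $a$ and $b$ fixed, the splits $2i-1$ and $2i$ differ only on the point $(2i,z_i)$. Its squared error is at most $1/9$ under the split $2i-z_i$, and at least $4/9$ under the other. If $j\ne2i-z_i$, then $E^\star\le E(2i-z_i,a,b)\le E(j,a,b)-1/3$, contradicting~\eqref{eq:near}.
\end{proof}

\subsection{Lower bounds for classification}

\begin{theorem}[Ta and Vu~\cite{TV}]\label{thm:lb-class}
Let $0<\epsilon\le1/120$. For each of $\Lgini$ and $\Lmis$, a one-pass algorithm that finds an $\epsilon$-optimal split with probability at least $2/3$ needs $\Omega(1/\epsilon)$ bits, even for $N,m=\Theta(1/\epsilon)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:class}, a split that is $\epsilon$-optimal for $\Lgini$ is also $\epsilon$-optimal for $\Lmse$, so Theorem~\ref{thm:lb} applies with $M=1$. For $\Lmis$, repeat the proof of that theorem with $M=1$ and with all predictions, including those in the definition of $E^\star$, restricted to $\{0,1\}$. The proof uses only the pairs $(0,1)$ and $(a,b)$, so every step remains valid.
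\end{proof}

\end{document}
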